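# Responsibility for Query Answers, Recursion and Network Diversion: The Case of Finite Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responsibility measures how much a database tuple contributes, as a cause, to a query answer. Deciding it is NP-complete for some Datalog queries. We investigate for which recursive queries it can be tractable. We consider Boolean queries defined by a finite template, among them regular path queries and tree-shaped monadic Datalog, on databases whose tuples have multiplicities. When tuples of every predicate may be causes, responsibility is NP-hard unless the only recursion in the query is reachability in an undirected graph. In that setting, at most two inclusion dependencies make it NP-hard for every query that is not a union of conjunctive queries. For templates with an endogenous predicate for each of their values we obtain a complete classification: responsibility is in PTIME, or NP-hard, or polynomially equivalent to undirected Network Diversion.

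## 1 Introduction

An unexpected query answer usually has many causes, and a user who wants to understand it needs them ranked. Following [10], Meliou et al. [20] proposed to rank a tuple by its *responsibility*, which depends on how many other tuples have to be deleted before the answer rests on that tuple.

For self-join-free conjunctive queries there are dichotomies for computing responsibility, on sets [20, 15] and on bags [19]. In [22, 4], causality was connected with Datalog abduction, and responsibility was shown to be NP-complete for Datalog. That result provides a hard program. It does not say which programs are hard, or whether any recursive query escapes. This is the question addressed here.

Some pieces are known. For directed reachability, being a cause amounts to lying on a simple path, which is NP-complete [14]; see [6] for consequences for regular path queries. In [23], responsibility for recursive Datalog is characterized through minimal supports. In [7], the combined complexity of recognizing the tuples of minimal supports is studied. For the simpler problem of *resilience*, which only asks to make the query false, there are classifications that reach recursive queries [8, 1]. We know of no published counterpart for responsibility.

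In this work we consider the queries that say that the database has no homomorphism to a fixed finite structure, the *template*. Tuples carry multiplicities, as in [19, 8]. We establish the following.

(a) Suppose tuples of every predicate may be causes. Then responsibility is NP-hard unless the query is built from non-recursive tests and one reachability test in an undirected graph (Theorem 1).

(b) Suppose the template has an endogenous predicate for each of its values, the other predicates being endogenous or exogenous at will. Then responsibility is in PTIME, NP-hard, or equivalent to undirected *Network Diversion*, and we describe the three classes (Theorem 2). If equality is an exogenous predicate, multiplicities are not needed.

(c) In the setting of (a), with the notion of cause under integrity constraints of [22], the exception disappears. Two inclusion dependencies suffice for NP-hardness whenever the recursion cannot be eliminated (Theorem 3).

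Network Diversion comes from operations research [11]. Its complexity on undirected graphs is listed as open in [3], and none of our proofs depends on the answer. Result (a) is a necessary condition for tractability. Outside the setting of (b), we do not classify the queries that satisfy it.

We take the view of resilience as a valued constraint problem from [8], and we use the absorption theorem of Barto and Kazda [2]. Extracting an equality gadget from an unbounded template follows an idea of Larose and Tesson [18]. The main new tool is Proposition 3, which turns a side effect of a tuple into NP-hardness.

## 2 Preliminaries

An instance $D$ is a finite set of tuples over a finite relational schema. A *template* $\mathbb B$ is a structure for the same schema, with a finite domain $A$ of *values*. We use the same letter for a predicate and for its relation in $\mathbb B$. A map $h$ from the constants of $D$ to $A$ *satisfies* a tuple $R(\bar c)$ if $h(\bar c)\in R$. It is a *solution* of $D$ if it satisfies all tuples. Accordingly, we also call the constants *variables*. The monotone Boolean query $\mathcal Q_{\mathbb B}$ is true in $D$ iff $D$ has no solution.

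Every constant-free Boolean monadic Datalog query whose rule bodies have trees as incidence graphs is of this form [13]. So are Boolean two-way regular path queries, and Boolean atomic queries mediated by $\mathcal{ALC}$ ontologies [5]. We write UCQ for union of conjunctive queries.

A *polymorphism* of $\mathbb B$ is an operation on $A$ that, applied coordinatewise, preserves every relation of $\mathbb B$. It is *idempotent* if $f(a,\dots,a)=a$ for all $a$. We denote by $\mathbf A$ the algebra of idempotent polymorphisms. A relation is *compatible* with an algebra if it is closed under its operations. A compatible $R\subseteq A^r$ *absorbs* if there is a term operation $t$ such that $t(\bar a_1,\dots,\bar a_k)\in R$ whenever all but at most one of the $\bar a_i\in A^r$ belong to $R$.

We use three published results.

**(F1)** [16] Every relation compatible with $\mathbf A$ is definable from the relations of $\mathbb B$, the values and equality, by conjunction and existential quantification.

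**(F2)** [2] Let $R\subseteq A^r$ be compatible with a finite idempotent algebra on $A$. Then $R$ absorbs if both of the following hold.

- (i) There are no compatible $\emptyset\ne C\subsetneq E\subseteq A^r$ such that $C\cap R=\emptyset$, $E\cap R\neq\emptyset$, and $E^n\smallsetminus(E\smallsetminus C)^n$ is compatible for every $n$.
- (ii) There are ternary term operations $d_1,\dots,d_n$ with $d_i(R,A^r,R)\subseteq R$, $\ d_1(x,x,y)=x$, $\ d_i(x,y,y)=d_{i+1}(x,x,y)$ and $d_n(x,y,y)=y$.

**(F3)** [17, 9, 24] Fix a finite set of cost functions on a finite domain, with values in $\mathbb Q\cup\{\infty\}$. Minimizing sums of these functions is in PTIME or NP-hard.

All results concern data complexity. Hardness and equivalence refer to polynomial-time Turing reductions.

## 3 Responsibility and its Decision Problems

Each predicate is declared *endogenous* or *exogenous*. An instance is partitioned as $D=D^n\cup D^x$. Tuples of exogenous predicates belong to $D^x$, while the others may be in either part. Each tuple in $D^n$ has a positive integer *weight*, written in unary, which we read as its multiplicity.

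Let $\mathcal Q=\mathcal Q_{\mathbb B}$ and $\tau\in D^n$. A *contingency set* for $\tau$ is a set $\Gamma\subseteq D^n\smallsetminus\{\tau\}$ with $D\smallsetminus\Gamma\models\mathcal Q$ and $D\smallsetminus(\Gamma\cup\{\tau\})\not\models\mathcal Q$. If there is one, $\tau$ is an *actual cause*. Its responsibility is $1/(1+\mu(\tau))$, where $\mu(\tau)$ is the least weight of a contingency set, or $\infty$ if there is none.

The problem $\mathcal{RDP}(\mathcal Q)$ asks whether the responsibility of $\tau$ exceeds a given threshold. It is equivalent to computing $\mu(\tau)$, and is in NP whenever $\mathcal Q$ is in PTIME. The *resilience* problem $\mathcal{RES}(\mathcal Q)$ asks for the least weight of a set $\Gamma\subseteq D^n$ with $D\smallsetminus\Gamma\not\models\mathcal Q$. As in abduction, a *diagnosis* is a subset-minimal $\Delta\subseteq D^n$ with $D^x\cup\Delta\models\mathcal Q$.

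An *assignment* is a map from the variables to $A$ that satisfies $D^x$. Its *cost* is the weight of the tuples it violates, not counting $\tau$ if a tuple $\tau$ is distinguished. Resilience is the least cost of an assignment, so it is in PTIME or NP-hard by (F3).

An assignment is *critical* if the tuples it satisfies have, together with $\tau$, no solution. The other tuples violated by a critical assignment form a contingency set. Conversely, if $\Gamma$ is a contingency set, every solution of $D\smallsetminus(\Gamma\cup\{\tau\})$ is critical. Hence
$$\mu(\tau)=\text{the least cost of a critical assignment.}\tag{1}$$

**Example 1.** Consider the program
$$P(x)\leftarrow S(x).\qquad P(y)\leftarrow P(x),E(x,y).\qquad \mathit{ans}\leftarrow P(x),T(x).$$
Its template has $A=\{0,1\}$, $S=\{1\}$, $T=\{0\}$, and the order $\le$ for $E$. Adding the rule $P(x)\leftarrow P(y),E(x,y)$ gives the undirected version, where $E$ is equality. ∎

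**Definition 1.** An input to *Network Diversion* (ND) is an undirected graph with positive edge weights in unary, vertices $s,t$, and an edge $e$. One has to find the least weight of a set of edges after whose removal $s$ and $t$ are still connected, and every $s$–$t$ path uses $e$. ∎

Thus ND asks for $\mu(e)$ in the undirected version of Example 1, with exogenous tuples $S(s)$ and $T(t)$.

**Definition 2.** An *undirected reachability query* is given by:

- a finite set $\Pi$;
- a set of *link predicates*, each with two positions $i\ne j$ and elements $\pi,\pi'\in\Pi$;
- UCQs $U$, $S_\pi(x)$, $T_\pi(x)$ and $E_{\pi\pi'}(x)$, for $\pi,\pi'\in\Pi$, that do not mention link predicates.

An instance determines an undirected graph on the pairs $(c,\pi)$, with $c$ a constant. A link tuple $R(\bar c)$ contributes the single edge $\{(c_i,\pi),(c_j,\pi')\}$. An answer $c$ to $E_{\pi\pi'}$ contributes the edge $\{(c,\pi),(c,\pi')\}$. The query is true iff $U$ is true, or some $(c,\pi)$ with $S_\pi(c)$ is connected to some $(c',\pi')$ with $T_{\pi'}(c')$. ∎

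**Theorem 1.** Let $\mathcal Q=\mathcal Q_{\mathbb B}$, with all predicates endogenous.

(a) $\mathcal{RDP}(\mathcal Q)$ is NP-hard, or $\mathcal Q$ is an undirected reachability query.

(b) If $\mathcal Q$ is not equivalent to a UCQ, then ND reduces to $\mathcal{RDP}(\mathcal Q)$. ∎

In particular, by [21], responsibility is NP-hard for every such query that cannot be evaluated in logarithmic space.

We say that $\mathbb B$ *has value predicates* if it has an endogenous unary relation $V_a=\{a\}$ for each $a\in A$.

**Definition 3.** A template with value predicates is a *network template* if there is an onto map $\pi:A\to\{0,1\}$ such that:

- **(N1)** Every endogenous relation depends on at most one coordinate, or is a *link* $\{\bar a\mid\pi(a_i)=\pi(a_j)\}$ with $i\neq j$. At least one is a link.
- **(N2)** The solution set of every instance is a Cartesian product over some partition of its variables into *blocks*. Within a block, the variables whose $\pi$-value is not constant have equal $\pi$-values in every solution.
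- **(N3)** The number of non-link tuples in a diagnosis is bounded. ∎

If there are no exogenous predicates other than equality, (N2) and (N3) follow from (N1). The blocks are then the components formed by links and equalities, and a diagnosis has at most $2|A|$ non-link tuples.

**Theorem 2.** Let $\mathbb B$ have value predicates, and let $\mathcal Q=\mathcal Q_{\mathbb B}$. If $\mathcal{RES}(\mathcal Q)$ is NP-hard, so is $\mathcal{RDP}(\mathcal Q)$. Otherwise $\mathcal{RES}(\mathcal Q)$ is in PTIME, and:

(a) If diagnoses have bounded size, $\mathcal{RDP}(\mathcal Q)$ is in PTIME.

(b) If $\mathbb B$ is a network template, $\mathcal{RDP}(\mathcal Q)$ is equivalent to ND.

(c) In every other case, $\mathcal{RDP}(\mathcal Q)$ is NP-hard. ∎

If equality is an exogenous predicate, a tuple of weight $w$ can be replaced by $w$ copies on fresh constants, declared equal to the original ones. Theorem 2 then holds for the unweighted notion of responsibility in [20, 22].

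**Example 2.** (ex. 1 cont.) Here $S$ and $T$ are value predicates. The directed program falls under (a) if $E$ is exogenous, and under (c) if $E$ is endogenous. The undirected program with $E$ endogenous falls under (b).

Now extend the undirected program with an endogenous unary predicate $N$, and let $\mathit{ans}$ also hold when an $N$-constant occurs in $E$, $S$ or $T$. The template gains a value $*$, with $N=\{*\}$, while $E=\{(0,0),(1,1)\}$ is unchanged. Resilience stays in PTIME, because all its cost functions are submodular on the chain $0<*<1$. However, $E$ is no longer a link, and responsibility is NP-hard. ∎

We begin with the elementary parts of the proofs.

**Proposition 1.** (a) If diagnoses have bounded size, $\mathcal{RDP}(\mathcal Q)$ reduces to $\mathcal{RES}(\mathcal Q)$. (b) If $R$ absorbs in $\mathbf A$, the number of $R$-tuples in a diagnosis is bounded.

**Proof:** (a) For each diagnosis $\Delta\ni\tau$, remove $\tau$, make $\Delta\smallsetminus\{\tau\}$ exogenous, and compute the resilience. The minimum is $\mu(\tau)$.

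(b) Let $t$ be a $k$-ary operation witnessing absorption. Suppose a diagnosis $\Delta$ contains distinct $R$-tuples $\sigma_1,\dots,\sigma_k$. Take solutions $h_i$ of $D^x\cup(\Delta\smallsetminus\{\sigma_i\})$. Then $t(h_1,\dots,h_k)$ solves $D^x\cup\Delta$, a contradiction. ∎

## 4 Responsibility and Recursion

From now on, $\mathbb B$ is as in Theorem 1 or as in Theorem 2. We call it *tame* if $\mathcal{RDP}(\mathcal Q_{\mathbb B})$ is not NP-hard.

### 4.1 Gadgets

We may assume that $\mathbb B$ is a core, that is, all its endomorphisms are automorphisms. Passing to the core does not change the query, and a template with value predicates is already a core.

Every instance we build contains an exogenous copy of $\mathbb B$. Composing an assignment with an automorphism does not change which tuples it satisfies. So we consider only assignments that are the identity on the copy, and we can use values as arguments of tuples.

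It follows that *resilience reduces to responsibility* as soon as some endogenous $R$ is not the full relation. Add $\tau=R(\bar a)$ with $\bar a\notin R$; then every assignment is critical.

It also follows that each value $a$ can be *pinned*: there is a set of endogenous tuples in a variable $x$ that are all satisfied iff $x=a$. With value predicates, take $V_a(x)$. Otherwise take the tuples of $\mathbb B$ that mention $a$, with $x$ in place of $a$. Satisfying them with $x\ne a$ would give a non-injective endomorphism.

A *sort* is a quotient $E/\theta$ of a subalgebra $E$ of a finite power of $\mathbf A$. Sorts are closed under finite products, subalgebras and quotients. A variable of sort $E/\theta$ is represented by a tuple of ordinary variables ranging over $E$.

By (F1), any compatible relation between sort variables can be imposed by a fixed set of exogenous tuples, with fresh auxiliary variables. Equalities are eliminated by identifying variables. This may make tuples coincide, which is harmless by (1): we add up their weights, and account separately for duplicates of $\tau$.

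A *gadget* on sort variables $\bar z$ consists of compatible constraints, and of endogenous tuples on fresh variables and values. Its *cost function* gives the least cost of an assignment with the prescribed $\bar z$. Gadgets can be added. They can also be multiplied by non-negative rationals, since all weights can be rescaled.

A *switch* on a sort $Z$ is a gadget with a single endogenous tuple $R(\bar x)$ and a compatible constraint $T\subseteq Z\times A^r$ on $(z,\bar x)$. Without and with the tuple, it imposes on $z$, respectively,
$$\mathit{Off}=\mathrm{pr}_Z\,T,\qquad \mathit{On}=\mathrm{pr}_Z\big(T\cap(Z\times R)\big).$$

Let $z_0\in Z$. Pinning the coordinates of a representative of $z_0$ yields two things:

- **(P1)** A gadget with a finite cost function $u_{z_0}$ on $Z$ that vanishes exactly at $z_0$.
- **(P2)** A chain $Z=U_0\supseteq\dots\supseteq U_n=\{z_0\}$ in which each $(U_{k-1},U_k)$ is the pair $(\mathit{Off},\mathit{On})$ of a switch. To obtain it, impose the pinning tuples one at a time, making the earlier ones exogenous.

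### 4.2 Wires

**Definition 4.** A *wire* is a sort $W$ with $|W|\ge2$ that has an *equality switch*: a switch on $W^2$ with $\mathit{Off}=W^2$, and with equality as $\mathit{On}$. ∎

**Proposition 2.** Let $\mathbb B$ be tame.

(a) Every wire has two elements, and $\neq$ is not compatible on it.

(b) Let $\mathbf A'$ be an idempotent algebra on $A$ whose operations include those of $\mathbf A$. Let $R$ be an endogenous relation, possibly with some arguments fixed to values. If $R$ is compatible with $\mathbf A'$ but does not absorb in $\mathbf A'$, then some wire has an equality switch that uses $R$, and whose sort and constraint $T$ are compatible with $\mathbf A'$.

**Proof:** (a) Place equality switches on the edges of a graph. If $|W|\ge3$, give three terminals distinct values. Resilience is then the NP-hard three-terminal cut problem [12]. If $\ne$ is compatible, compose each switch with it, which gives Max-Cut.

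(b) We work with sorts and relations of $\mathbf A'$, which are also sorts and relations of $\mathbf A$.

Suppose that (i) in (F2) fails. For each vertex of a graph, take a tuple of variables ranging over $E$, with an endogenous $R$-tuple on it. For each edge, require that one of its ends be in $C$. Resilience is then Vertex Cover. Hence it is (ii) that fails.

Let $F$ be the sort of binary term operations, with projections $x,y$. As $d$ ranges over the ternary term operations, the tuples
$$\Big(d(x,x,y),\ d(x,y,y),\ \big(d(\bar b,\bar a,\bar b')\big)_{\bar b,\bar b'\in R,\ \bar a\in A^r}\Big)$$
form a compatible relation. Require the first $k$ members of the last family to be in $R$, and let $S_k$ be the projection on $F^2$. Each $S_k$ is reflexive, as witnessed by the operations that ignore their middle argument. The middle projection shows $(x,y)\in S_0$. By the failure of (ii), the last $S_k$ has no directed path from $x$ to $y$.

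So there is a sort $C$ with a switch on $C^2$ that uses $R$, such that $\mathit{On}$ is reflexive and its transitive closure does not contain $\mathit{Off}$. Choose $C$ as small as possible.

Compose the switch on both sides with that transitive closure. Now $\mathit{On}$ is a preorder $\le$. It is a partial order, since otherwise we could factor $C$ by $\le\cap\ge$. Call the pairs in $\mathit{Off}\smallsetminus\mathit{On}$ *new*.

By minimality, every new pair $(a,c)$ generates $C$. The set $\{b\mid(a,b)\in\mathit{Off}\}$ is a subalgebra, by idempotence, and contains $a$ and $c$. The same holds on the other side. Therefore
$$\{a\}\times C\subseteq\mathit{Off}\quad\text{and}\quad C\times\{c\}\subseteq\mathit{Off}\qquad\text{for every new }(a,c).\tag{2}$$

*Claim: there is no compatible preorder $\preceq$ containing $\mathit{On}$ with a pair $(a,c)\in\mathit{Off}$ such that $c\preceq a$ and $a\not\preceq c$.*

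Otherwise compose the switch on both sides with $\preceq$. Its off-relation then contains $\{a,c\}^2$, and its on-relation is $\preceq$. Place it on the arcs of a digraph, and impose $s=a$ and $t=c$. A set of arcs containing an $s$–$t$ path has no solution. Any other set is solved by giving $a$ to the vertices reachable from $s$, and $c$ to the rest. So the causes are the arcs on simple $s$–$t$ paths, which are NP-hard to recognize [14]. This proves the claim.

By (2) and the claim, the first component of a new pair is minimal and the second is maximal. Let $(a,c)$ be new. If $a<b$, then $(b,c)$ would be new although $b$ is not minimal. So $a$ is comparable to no other element, and $(a,b)$ is new for every $b\ne a$. Thus all elements are maximal, and $\mathit{On}$ is equality.

If $|C|\ge3$, then (2) shows that every element is the first component of a new pair, and hence $\mathit{Off}=C^2$. If $|C|=2$ and $\mathit{Off}\ne C^2$, the converse of $\mathit{Off}$ contradicts the claim. So $C$ is a wire. ∎

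By (a), a wire of a tame template has no non-trivial automorphism. We can therefore name the elements of all wires $0$ and $1$ in such a way that isomorphisms preserve the names. All statements below also hold with $0$ and $1$ exchanged.

## 5 Responsibility and Side Effects

A critical assignment may have to keep a path of equality switches. Hardness arises if we can reward pairs of distant choices along the path without creating a shortcut between them. The next definition rules out such shortcuts.

**Definition 5.** Let $G$ be a gadget on $(p,z)\in W\times Z$, with $W$ a two-element wire. It is *one-sided on* $Z_0\subseteq Z$ if, for each of its assignments with $p=1$ and $z\in Z_0$, there is one with $p=0$ and the same $z$ that satisfies at least the same tuples. ∎

**Proposition 3.** Let $\mathbb B$ be tame. Let $Z_0$ be the set of minimizers of the finite cost function $u$ of a gadget on $Z$; in particular, $Z_0=Z$ is allowed. If $G$ has a finite cost function $c$ and is one-sided on $Z_0$, then $d(z):=c(1,z)-c(0,z)$ is constant on $Z_0$.

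**Proof:** Suppose $d(z_0)\ne d(z_1)$, with $z_0,z_1\in Z_0$.

*A coupler.* Using (P1), put $v_t=K((1-t)u_{z_0}+t\,u_{z_1})$ for $t\in[0,1]$, and minimize $v_t(z)+c(0,z)+c(1,z)$ over $Z_0$. For large $K$, the only minimizer is $z_0$ at $t=0$, and $z_1$ at $t=1$. Each $z$ is a minimizer on a possibly empty closed interval with rational endpoints, and these intervals cover $[0,1]$. So for some rational $t$ there are minimizers $z',z''$ with $d(z')>d(z'')$. Fix this $t$, and let
$$F(j)=\min_{z\in Z_0}\big(v_t(z)+2c(0,z)+j\,d(z)\big),\qquad j=0,1,2.$$
These numbers are non-negative. We have $F(0)\le F(1)-d(z')$ and $F(2)\le F(1)+d(z'')$. Hence $\delta:=2F(1)-F(0)-F(2)>0$, and for $p,q\in\{0,1\}$,
$$F(p+q)=F(0)+(F(1)-F(0))(p+q)-\delta\,pq.\tag{3}$$
A *coupler* on $(p,q)$ consists of a fresh variable $z$, the gadgets $G(p,z)$ and $G(q,z)$, and a gadget of cost $Bu(z)+v_t(z)$. The number $B$ is chosen below.

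*The reduction.* Take a Max-Cut instance with vertices $1,\dots,n$ and $m$ edges. Introduce wire variables $w_0,\dots,w_n$, and $p_i,q_i$ for $1\le i\le n$. Impose $w_0=1$, and add:

- equality switches from each of $p_i,q_i$ to each of $w_{i-1},w_i$, of weight $\varepsilon=\delta/(4n+1)$;
- equality switches from each of $p_i,q_i$ to $0$, of weight $L>2m\max F+\delta$;
- couplers on $(p_i,q_j)$ and $(q_i,p_j)$, for every edge $ij$;
- an equality switch from $w_n$ to $0$, whose tuple is $\tau$.

Choose $B$ so that $B(u(z)-\min u)>(n+1)L$ for all $z\notin Z_0$. After rescaling, all weights are polynomially bounded. Let $C=nL+2m(B\min u+F(1))$.

Given a cut with $k$ edges, set $(p_i,q_i)$ to $(1,0)$ on one side and to $(0,1)$ on the other. Set all $w_i=1$. Satisfy every equality switch whose ends agree, and complete each coupler optimally with $z\in Z_0$. There is a path of satisfied switches from $w_0$ to $w_n$, so this assignment is critical. By (3), it costs at most $C-\delta k+4n\varepsilon$.

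Conversely, let $h$ be a critical assignment of least cost. Its cost is below $C+\delta$, so every coupler has $z\in Z_0$.

Suppose $p_i=q_i=0$ for some $i$. Set $w_i$, and all $w_j,p_j,q_j$ with $j>i$, to $0$. Every equality switch at these variables now has both ends $0$ and can be satisfied, and this includes $\tau$. By one-sidedness, the couplers can be adjusted without losing a satisfied tuple. This contradicts criticality.

So each pair $p_i,q_i$ contains a $1$, and by the choice of $L$ exactly one. Thus $h$ describes a cut, say with $k$ edges, and by (3) it costs at least $C-\delta k$. Since $4n\varepsilon<\delta$, the number $\mu(\tau)$ determines the size of a maximum cut. This contradicts tameness. ∎

In the rest of this section $\mathbb B$ is tame, and $W$ is a wire.

**Lemma 1.** Let a switch have $\mathit{Off}=W\times Z$, and let $\mathit{On}$ be the graph of a non-empty partial function from $Z$ to $W$. Then the function is total.

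**Proof:** We may assume that the function takes the value $0$. Suppose it is undefined at $z_0$. Let $c$ be the cost function of the switch, with weight one. Put
$$t=\min\{u_{z_0}(z)\mid(0,z)\in\mathit{On}\},\qquad u(z)=u_{z_0}(z)+t\,c(0,z).$$
The minimizers of $u$ are $z_0$ and some points, at least one, where the function is $0$. On them, $p=1$ violates the only tuple of the switch, so the switch is one-sided. But $d$ is $0$ at $z_0$, and $1$ at the other minimizers. This contradicts Proposition 3. ∎

We say that the first coordinate $p$ of a relation $X\subseteq W\times Z$ is *free* if $X=W\times\mathrm{pr}_Z X$.

**Lemma 2.** In a compatible relation $X\subseteq W\times Z_1\times\dots\times Z_n$, the first coordinate is free, or constant, or a function of a single other coordinate.

**Proof:** First let $n=1$, with $Z_1=\mathrm{pr}_{Z_1}X$. Call $z$ *open* if both $(0,z)$ and $(1,z)$ are in $X$. Suppose some element is open and some $z_0$ is not, say with $(0,z_0)\in X$. In the chain (P2) for $z_0$, take the switch at which the last open element disappears. Add to it the constraints $X(p,z)$, $X(q,z)$ and $X(0,z)$. On $(p,q)$ this is a switch with $\mathit{Off}=W^2$ and $\mathit{On}=\{(0,0)\}$, against Lemma 1. So $p$ is free or a function of $z$.

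By induction, grouping coordinates, it remains to treat $n=2$. If $p$ is not free, the first part gives a homomorphism $\varphi:E\to W$ with $p=\varphi(z_1,z_2)$, where $E$ is the projection of $X$ on $Z_1\times Z_2$. Suppose $\varphi$ factors through neither coordinate. Take such an $E$ of least size, and let $Z_1,Z_2$ be its projections.

View $\varphi$ as a partial matrix. By the first part, every row and every column contains both $0$ and $1$. Let row $a$ have different entries in columns $b,b'$. Keeping only the columns in the subalgebra generated by $b,b'$ gives another counterexample. So $b,b'$ generate $Z_2$.

The columns in which a row is defined form a subalgebra, so every row is total. The columns in which a row has a given entry also form a subalgebra, so every row separates $b$ from $b'$. Hence any two rows are equal or complementary.

Since columns are not constant, there are complementary rows $a,a'$. The compatible relation $\{(\varphi(a,z),\varphi(a',z))\mid z\in Z_2\}$ is then $\ne$, against Proposition 2(a). ∎

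**Definition 6.** A *port* on a subalgebra $P$ of $\mathbf A$ is a homomorphism from $P$ onto a wire. A *track* is a port on $A$. A *link* is an endogenous relation of the form $\{\bar a\mid\pi_1(a_i)=\pi_2(a_j)\}$, where $i\ne j$ and $\pi_1,\pi_2$ are tracks onto the same wire. ∎

The next lemma says that a tuple that transmits a wire value does nothing else. We write $\bar a_{-i}$ for $\bar a$ without its $i$-th coordinate.

**Lemma 3.** Let $R$ be endogenous, $\pi:P\to W$ a port, and
$$X=\{(\pi(a_i),\bar a_{-i})\mid\bar a\in R,\ a_i\in P\}.$$
If the first coordinate of $X$ is neither free nor constant, then $R$ is a link.

**Proof:** $X$ is the on-relation of a switch with $\mathit{Off}=W\times A^{r-1}$. By Lemmas 2 and 1, it is the graph of a total function $\bar a_{-i}\mapsto\pi_2(a_j)$, with $\pi_2$ a track and $j\neq i$. In particular, every $\bar a_{-i}$ extends to a tuple of $R$.

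Repeat the argument at position $j$, with the port $\pi_2$. Its value is not constant. It is not free either, because $a_i\in P$ determines it. So $R$ implies $\pi_2(a_j)=\pi_1(a_k)$, for a track $\pi_1$ and some $k\neq j$. Since every $\bar a_{-i}$ extends, $k=i$.

It remains to show that $R$ contains all tuples with $\pi_1(a_i)=\pi_2(a_j)$. Fix $b\in A$, say with $\pi_2(b)=0$. Let $Z=\{\bar a_{-j}\in A^{r-1}\mid\pi_1(a_i)=0\}$. Consider the gadget with constraints $\pi_2(x_j)=p$ and $\bar x_{-j}=z$, the tuple $R(\bar x)$, and the tuples that pin $x_j$ to $b$.

If $p=1$, then $R(\bar x)$ is violated. So $c(1,z)$ does not depend on $z$, and changing $x_j$ to $b$ shows that the gadget is one-sided. By Proposition 3, $c(0,z)$ does not depend on $z$ either. It vanishes iff $z$, completed with $b$, is in $R$. This holds for some $z\in Z$, and hence for all. ∎

## 6 Responsibility and Undirected Reachability

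In this section all predicates are endogenous.

**Lemma 4.** Let $\mathbb B$ be tame. Consider a conjunction of non-link tuples and compatible unary constraints. Let $P$ be the set of values of a variable $y$ in its solutions, and let $\pi$ be a port on $P$. Then every solution can be changed at $y$ alone into a solution with the other value of $\pi(y)$.

**Proof:** Keep the tuples that contain $y$, and the constraint $y\in P$. Replace each occurrence of another variable by a fresh variable. Let $X$ be the resulting relation between $\pi(y)$ and the fresh variables. If $\pi(y)$ is free, we are done.

Otherwise, as $\pi(y)$ is not constant, Lemma 2 gives $\pi(y)=f(z)$ for one fresh variable $z$, where $f$ is a port on the set of values of $z$. The variable $z$ occupies one position of one tuple. Take a solution and change $z$ alone, within its set of values, keeping that tuple satisfied. This cannot change $f(z)$. By Lemma 3, applied to that position and to $f$, the tuple is a link tuple, a contradiction. ∎

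**Proof of Theorem 1:** If $\mathbb B$ is not tame, both parts hold, since the decision version of ND is in NP. So let $\mathbb B$ be tame.

Let $\Pi$ be the set of tracks used by the links. Let $\mathbb B'$ consist of the non-link relations of $\mathbb B$ and the unary relations $\pi^{-1}(b)$, for $\pi\in\Pi$ and $b\in\{0,1\}$. The latter are links with all arguments but one fixed to values. So the algebra $\mathbf A'$ of idempotent polymorphisms of $\mathbb B'$ includes the operations of $\mathbf A$.

*Claim: every relation $R$ of $\mathbb B'$ absorbs in $\mathbf A'$.*

Otherwise Proposition 2(b) gives an equality switch $T(p,q,\bar x)$ that uses $R$ and is compatible with $\mathbf A'$. In $T$, the coordinate $p$ is not free, since $\mathit{On}$ is equality. It is neither constant nor a function of $q$, since $\mathit{Off}=W^2$. The same holds for $q$. By Lemma 2,
$$p=\varphi(x_i)\quad\text{and}\quad q=\psi(x_j),\tag{4}$$
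for some positions $i,j$ and ports $\varphi,\psi$.

Let $E$ be the projection of $T$ on $\bar x$. By (F1), it has a definition over $\mathbb B'$. Treat values as unary constraints, and eliminate equalities by identifying variables. There are two cases.

- If $x_i$ and $x_j$ are distinct variables, add the tuple $R(\bar x)$. The resulting conjunction forces $\varphi(x_i)=\psi(x_j)$ and allows both values. This contradicts Lemma 4.
- If they are the same variable, its set of values $P$ has at least four elements, because $\mathit{Off}=W^2$. So the relation $\{(a,b)\in P^2\mid\varphi(a)=\varphi(b)\}$ is not contained in equality. It is compatible with $\mathbf A'$, and its definition over $\mathbb B'$ does not identify its two free variables. This contradicts Lemma 4 again.

The claim follows. By Proposition 1(b), the minimal unsolvable instances for $\mathbb B'$ have bounded size. So unsolvability for $\mathbb B'$ is a UCQ.

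Now let $D_0$ be the non-link part of an instance $D$. Each of the following statements says that one or two extensions of $D_0$ by unary tuples of $\mathbb B'$ at $x$ are unsolvable, or that $D_0$ itself is. Each is therefore expressed by a UCQ over $D_0$.

- $U$: $D_0$ has no solution.
- $S_\pi(x)$: $D_0$ forces $\pi(x)=0$.
- $T_\pi(x)$: $D_0$ forces $\pi(x)=1$.
- $E_{\pi\pi'}(x)$: $D_0$ forces $\pi(x)=\pi'(x)$.

Suppose $D_0$ has solutions. Consider the compatible relation formed by their track values $\pi(h(c))$, for all $\pi\in\Pi$ and all constants $c$ of $D$. Applying Lemma 2 to one coordinate after another shows that it is defined by fixing some coordinates and equating some non-constant ones. By Lemma 4, equated coordinates belong to the same constant $c$.

Each link tuple of $D$ adds exactly one more equality. So $D$ is unsolvable iff the equalities connect a coordinate fixed to $0$ with one fixed to $1$. This proves (a).

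If $\mathcal Q$ is not a UCQ, there is a link, and hence a wire. Given an ND instance, place equality switches on its edges, and impose $s=0$ and $t=1$. The contingency sets for the tuple of $e$ are exactly the feasible edge sets. This proves (b). ∎

## 7 Responsibility and Network Diversion

In this section $\mathbb B$ has value predicates, and may have exogenous predicates.

**Lemma 5.** Let $\mathbb B$ be tame.

(a) Two ports on the same subalgebra agree.

(b) Let $X\subseteq A^n$ be compatible, and let $\pi$ be a port on its $i$-th projection. Let $J$ be the set of positions $k$ such that $\pi(x_i)$ is a function of $x_k$ on $X$. Then $X$ is the product of its projections on $J$ and on the remaining positions.

**Proof:** (a) By Lemma 2, the ports either determine each other, and then agree, or take all four pairs of values. In the second case, a tuple $V_a(x)$ gives a switch on the two wire values whose on-relation is a single pair. This contradicts Lemma 1.

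(b) Let $Z$ be the projection on the remaining positions. By Lemma 2, every pair $(p,z)\in W\times Z$ occurs in $X$ with $p=\pi(x_i)$. Fix $\bar a\in\mathrm{pr}_J X$, say with $\pi(a_i)=0$. Consider the gadget with constraint $X$ and tuples $V_{a_k}(x_k)$, for $k\in J$.

If $p=1$, all these tuples are violated. So the gadget is one-sided, and $c(1,z)=|J|$. By Proposition 3, $c(0,z)$ is constant. It vanishes iff $(\bar a,z)\in X$, which therefore holds for all $z\in Z$. ∎

**Proposition 4.** If $\mathbb B$ is tame and diagnoses are not of bounded size, then $\mathbb B$ is a network template.

**Proof:** *Condition (N3).* We show that every endogenous non-link $R$ absorbs. Otherwise take an equality switch $T$ that uses $R$, by Proposition 2(b). As in (4), $p=\varphi(x_i)$ and $q=\psi(x_j)$. Let $E$ be the projection of $T$ on $\bar x$, and let $J$ be the set of positions that determine $p$ on $E$. By Lemma 5(a), $j\notin J$.

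Choose $\bar a^0,\bar a^1\in E\cap R$ with $(p,q)=(0,0)$ and $(1,1)$, respectively. Let $\bar a$ agree with $\bar a^1$ on $J$, and with $\bar a^0$ elsewhere. By Lemma 5(b), $\bar a\in E$.

For $k\in J$, the value $p$ gives a port on $P_k=\mathrm{pr}_k(E\cap R)$. By Lemma 3, this port is free in $R$ restricted to $x_k\in P_k$. By Lemma 5(b), that restriction has $P_k$ as a Cartesian factor. So we can change $\bar a^0$ into $\bar a$ one position at a time, staying in $R$. Then $\bar a\in E\cap R$ has $(p,q)=(1,0)$, which is impossible.

Proposition 1(b) now gives (N3). It also shows that there is a link, since diagnoses are not of bounded size. By Lemma 5(a), there is only one track $\pi$. So the links of Definitions 3 and 6 coincide.

*Condition (N2).* The solution set of an instance is compatible. While some variable has a non-constant $\pi$-value, split off a block around it with Lemma 5(b). By Lemma 5(a), the non-constant $\pi$-values in that block agree. The remaining variables form one last block.

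*Condition (N1).* Let $R$ be a non-empty endogenous non-link. Fix a position $k$, and put $P=\mathrm{pr}_kR$ and $Z=A^{r-1}$. For $a\in A$, let $G_a$ be the gadget with constraints $\pi(x_k)=p$ and $\bar x_{-k}=z$, and tuples $R(\bar x)$ and $V_a(x_k)$ of weight one.

Suppose $\pi$ is constant on $P$, say $0$, and take $a\in P$. With $p=1$ both tuples are violated, so $G_a$ is one-sided and $c(1,z)=2$. Since $c(0,z)=0$ for some $z$, Proposition 3 gives this for all $z$. Hence $R=P\times Z$.

Otherwise Lemmas 3 and 5(b) give $R=P\times Y$ for some $Y\subseteq Z$. Suppose $P\ne A$ and $Y\ne Z$. Take $a\notin P$, say with $\pi(a)=0$. Then $G_a$ is one-sided, because $P$ contains a value with $\pi$-value $0$. We have $c(0,z)=1$ for all $z$, whereas $c(1,z)$ is $1$ on $Y$ and $2$ elsewhere. This contradicts Proposition 3.

So, for every $k$, the relation $R$ depends only on position $k$ or does not depend on it. ∎

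**Proposition 5.** If $\mathbb B$ is a network template and $\mathcal{RES}(\mathcal Q)$ is in PTIME, then $\mathcal{RDP}(\mathcal Q)$ is equivalent to ND.

**Proof:** To reduce from ND, represent the edges by link tuples, with fresh constants in the unused positions. Give $s$ and $t$ exogenous value tuples with different $\pi$-values.

For the converse, let $k$ be the bound in (N3). Go through all sets $K$ of at most $k$ endogenous non-link tuples, other than $\tau$, such that $I=D^x\cup K$ has a solution. For each $K$ we compute at most one *candidate* value, in three steps.

*Vertices.* Let $s$ stand for the variables whose $\pi$-value is forced to $0$ by $I$, and $t$ for those forced to $1$. Group the other variables of $D$ into *classes*, putting two together if $I$ forces their $\pi$-values to be equal. A *labelling* gives $0$ to $s$, $1$ to $t$, and a bit to each class. By (N2), each class lies in a block, no block contains two classes, and every labelling comes from a solution of $I$.

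*Edges.* For a labelling $\lambda$, let $c(\lambda)$ be the least weight of violated non-link tuples other than $\tau$, over the solutions of $I$ with that labelling. By (N1), each such tuple constrains at most one block. Hence
$$c(\lambda)=C+\sum_v c_v(\lambda_v),$$
where $v$ ranges over the classes and $\min(c_v(0),c_v(1))=0$. The classes and these numbers are computable in polynomial time with the resilience algorithm, because labels can be imposed by exogenous link and value tuples.

Join $v$ to $s$ with weight $c_v(1)$, or to $t$ with weight $c_v(0)$, when that weight is positive. Call these edges *attachments*. Add an edge for each endogenous link tuple other than $\tau$, with its weight. The cheapest solution of $I$ with labelling $\lambda$ now costs $C$ plus the weight of the edges cut by $\lambda$.

*The tuple $\tau$.* By (N1) and (N2), there are three possibilities for the labellings of the solutions of $I\cup\{\tau\}$.

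- There are none. Then every solution of $I$ is critical. The candidate is their least cost, which is a resilience value.
- All labellings occur. There is no candidate.
- They are the labellings that give two distinct vertices the same label. Add a new edge $e$ between these vertices. The candidate is $C$ plus the optimum of ND for $s,t,e$.

We show that $\mu(\tau)$ is the least candidate, or $\infty$ if there is none.

First let $F$ be feasible for ND in the third case. Give label $0$ to the component of $s$ after removing $F$ and $e$, and label $1$ to everything else. Let $h$ be a cheapest solution of $I$ with this labelling. Its cost is at most $C$ plus the weight of $F$.

Take a simple $s$–$t$ path avoiding $F$. Its edges other than $e$ are not cut. An uncut link is satisfied by $h$. An uncut attachment, say of $v$ to $s$, is enforced by the tuples that $h$ satisfies: if they had a solution with label $1$ on $v$, its restriction to the block of $v$ would show $c_v(1)\le c_v(0)$. So the tuples satisfied by $h$, together with $\tau$, force equal labels along the whole path. Thus $h$ is critical. By (1), every candidate is at least $\mu(\tau)$.

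Conversely, let $h$ be critical. The tuples it satisfies contain, together with $\tau$, a diagnosis $\Delta\ni\tau$. Let $K$ be the set of non-link tuples of $\Delta\smallsetminus\{\tau\}$. Then $h$ solves $I$. If $I\cup\{\tau\}$ has no solution, the candidate is at most the cost of $h$.

Otherwise, the labelling of $h$ satisfies the links of $\Delta\smallsetminus\{\tau\}$, but no labelling of a solution of $I\cup\{\tau\}$ does. So we are in the third case, and these links connect $s$ to $t$ together with $e$. The edges other than $e$ cut by the labelling of $h$ are therefore feasible for ND. Again the candidate is at most the cost of $h$. ∎

**Proof of Theorem 2:** We may assume $|A|\ge2$. Then resilience reduces to responsibility by Section 4.1, and it is in PTIME or NP-hard by (F3). Part (a) follows from Proposition 1(a), part (b) from Proposition 5, and part (c) from Proposition 4. ∎

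## 8 Responsibility under Integrity Constraints

Let $D$ satisfy a set $\Sigma$ of integrity constraints. Following [22], a contingency set *under* $\Sigma$ must also leave both $D\smallsetminus\Gamma$ and $D\smallsetminus(\Gamma\cup\{\tau\})$ consistent with $\Sigma$. We write $\mathcal{RDP}(\mathcal Q,\Sigma)$ for the resulting responsibility problem. Constraints can give a link the side effects that Lemma 3 excludes.

**Theorem 3.** Let $\mathcal Q=\mathcal Q_{\mathbb B}$, with all predicates endogenous, and suppose $\mathcal Q$ is not equivalent to a UCQ. There is a set $\Sigma$ of at most two inclusion dependencies, over the schema extended by one endogenous predicate, such that $\mathcal{RDP}(\mathcal Q,\Sigma)$ is NP-hard.

**Proof:** If $\mathbb B$ is not tame, take $\Sigma=\emptyset$. Otherwise there is a link $L$, by the proof of Theorem 1. With a new predicate $\mathit{Req}$, which the query ignores, let $\Sigma$ consist of
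$$\forall\bar x\,(L(\bar x)\to\exists\bar y\,\mathit{Req}(\bar x,\bar y)),\qquad\forall\bar x\bar y\,(\mathit{Req}(\bar x,\bar y)\to L(\bar y)).$$

Take a CNF formula with $m$ clauses, and use equality switches built from $L$.

- For each propositional variable $y$, take a wire variable $r_y$, with switches to $0$ and to $1$.
- Take wire variables $w_0,\dots,w_m$, impose $w_0=1$, and let $\tau$ be the tuple of a switch from $w_m$ to $0$.
- For each literal of clause $j$, join $w_{j-1}$ to $w_j$ by a new path of two switches.

These switches impose distinct, non-trivial conditions. So their tuples are distinct from each other and from the exogenous tuples.

Give each $L$-tuple exactly one endogenous $\mathit{Req}$-tuple. For the first switch on the path of a literal over $y$, it points to the switch at $r_y$ that makes the literal true. For every other $L$-tuple, it points to a fixed exogenous $L$-tuple on fresh constants. The resulting instance satisfies $\Sigma$.

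A contingency set for $\tau$ must keep a path from $w_0$ to $w_m$. Under $\Sigma$, it then keeps, for some literal of each clause, the switch that makes it true. It cannot keep both switches at any $r_y$. So the formula is satisfiable.

Conversely, given a satisfying valuation, keep $\tau$, the switches that describe the valuation, the path of one true literal per clause, and the $\mathit{Req}$-tuples of all remaining $L$-tuples. The deleted tuples form a contingency set under $\Sigma$. So $\tau$ has positive responsibility iff the formula is satisfiable. ∎

## 9 Conclusions

For finite-template queries on databases with multiplicities, and with all predicates endogenous, the hardness of responsibility found in [22] is the rule. Undirected reachability is the only form of recursion that can avoid it, and inclusion dependencies remove that possibility too. For templates with value predicates the classification is complete up to one graph problem. Any algorithm or hardness proof for Network Diversion transfers to the whole middle class.

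Two questions are not settled here. The first is to classify undirected reachability queries without value predicates, where a constant may carry several tracks and non-recursive conditions may connect them. The second is to extend Theorem 1 to Datalog queries that have no finite template.
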